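# Spectral form factor of the weakly coupled random matrix transition ensemble up to the Heisenberg time scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fixed number $L\ge2$ of Haar random unitaries of dimension $N$, coupled by random diagonal phases of strength $\epsilon$. Fritzsch and Kieler computed the spectral form factor of this model for $N\to\infty$ at fixed time $t$ and extrapolated the result to all times. We solve the limit in which $t/N^L$ and $\epsilon N^{L/2}$ are fixed instead. Under a moment condition on the phases, we obtain the form factor and all its moments. The form factor equals that of the critical Rosenzweig–Porter model and differs from the extrapolation at leading order. The moments are those of an explicit polynomial of degree $L$ in Gaussian variables. We also prove that the extrapolation is asymptotically exact for $t=o(N^L)$, provided the phases are bounded and $\epsilon^2t$ is at most a small power of $\min\{N,N^L/t\}$. At weak coupling this gives the Thouless time and a stretch of the linear ramp, also far beyond the Heisenberg time of the subsystems.

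## I. Introduction

The spectra of chaotic quantum systems are expected to fluctuate like those of random matrices [1]. In a system made of several chaotic parts, this behavior has to be produced by the interaction, since uncoupled parts have Poissonian level statistics [2]. The spectral form factor follows this process on all time scales. It can be computed in random circuits of large local dimension [3], but such calculations keep the time fixed while the dimension grows. They do not reach the Heisenberg time of even one subsystem.

A minimal model for the transition is the random matrix transition ensemble (RMTE) of Srivastava et al. [4]. For $L$ subsystems of dimension $N$, Fritzsch and Kieler [5] derived its form factor at fixed time as $N\to\infty$, and for $L=2$ also its moments. They extrapolated the form factor to all times as a convex combination of the uncoupled and the fully chaotic result. From this, numerics and perturbation theory, they inferred a universal transition governed by one parameter $\Gamma$. They left a derivation for $t>N$ open. Related crossover formulas have since been found for Hamiltonian models by field theory [6] and by pairing Feynman paths [7]. A recent periodic orbit theory for coupled maps [8] again reaches the Heisenberg scale by a conjectured extrapolation.

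In this work we treat times that grow with $N$, at fixed $L$. Our main result is the limit of the form factor and of all its moments at fixed $t/N^L$ and fixed $\Gamma$, for phases with enough finite moments. No time average is taken. This proves the universality proposed in Ref. [5], but with a different scaling function, namely the form factor of the Poisson to GUE transition in the Rosenzweig–Porter model. That function is due to Pandey [9], Guhr [10], and Kunz and Shapiro [11]; see also Ref. [12]. What is new here is the proof that it governs the RMTE, whose unperturbed levels and interaction matrix elements are far from independent, and the formula for the moments, which retain the tensor structure.

Our second result shows that the convex combination is correct for $t\ll N^L$ when the expected number of scattering events is not too large. It contains the fixed-time formula of Ref. [5].

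The paper is organized as follows. Section II defines the model and Sec. III states the results. Section IV sets up an expansion in the interaction. We use it before the Heisenberg time in Sec. V and obtain the Thouless time in Sec. VI. Section VII treats the Heisenberg scale, Sec. VIII discusses the fluctuations, and Sec. IX concludes. The appendices contain the counting arguments and the calculation of the scaling function.

## II. Random matrix transition ensemble

Fix $L\ge2$ and put $M=N^L$. The Floquet operator is

$$\mathcal U=\mathcal U_{\rm c}\,\mathcal U_0,\qquad \mathcal U_0=U_1\otimes\cdots\otimes U_L,\qquad \mathcal U_{\rm c}=\operatorname{diag}\big({\rm e}^{{\rm i}\epsilon\xi_I}\big)_{I\in\{1,\dots,N\}^L}. \tag{1}$$

The $U_j$ are independent CUE($N$) matrices. The $\xi_I$ are i.i.d. copies of a real random variable $\xi$, independent of the $U_j$. We write $\sigma^2$ for the variance of $\xi$ when it is finite.

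Let $\chi=|\langle{\rm e}^{{\rm i}\epsilon\xi}\rangle|$. A constant phase can be absorbed in $U_1$, so we may write $\mathcal U_{\rm c}=\chi+\zeta$, where $\zeta$ is diagonal with centered i.i.d. entries. We set

$$\beta=\langle|\zeta_I|^2\rangle=1-\chi^2,\qquad \zeta_*=\operatorname{ess\,sup}|\zeta_I|\le2,\qquad \bar\lambda=\max\{1,\beta t\}.$$

Constants $C$ may change from line to line. They depend only on $L$ and on parameters declared fixed. The $L^p$ norm over the ensemble is $\|\cdot\|_p$.

## III. Spectral form factor

For integer $t\ge1$ let

$$X=\operatorname{tr}\mathcal U^t,\qquad K_m(t)=\langle|X|^{2m}\rangle,\qquad K=K_1 .$$

The extrapolation of Ref. [5] is

$$\hat K(t)=\chi^{2t}\min\{t,N\}^L+(1-\chi^{2t})\min\{t,M\}. \tag{2}$$

**Theorem 1.** *There is $c=c(L)>0$ with the following property. Let $t$ and $\epsilon$ depend on $N$ so that $R=\min\{N,M/t\}\to\infty$. Assume that either*

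*(a) $\xi$ is arbitrary and $(1-\chi^2)t+\ln N\le R^c$, or*

*(b) $\xi$ has a fixed bounded distribution with $\sigma>0$, and $\sigma^2\epsilon^2t\le R^c$.*

*Then $K(t)=\hat K(t)\,[1+O(R^{-c})]$.*

On the Heisenberg scale the answer is different. For $\Gamma,\tau>0$ put $\lambda=\Gamma^2\tau$, $\mu=\Gamma^2\tau^2$ and

$$\kappa=1-\frac{{\rm e}^{-\lambda-\mu}}{\lambda}\sum_{j\ge2}j\,\tau^{-j/2}I_j\big(2\Gamma^2\tau^{3/2}\big), \tag{3}$$

where $I_j$ is the modified Bessel function. For a partition $\Pi$ of $\{1,\dots,L\}$, let $\nu(\Pi)$ be the number of subsets that meet at least two blocks, and set

$$w(\Pi)=\begin{cases}\kappa&\text{if $\Pi$ has one block},\\ {\rm e}^{-\lambda-\mu\nu(\Pi)}&\text{otherwise}.\end{cases} \tag{4}$$

For permutations $\alpha=(\alpha_1,\dots,\alpha_L)\in S_m^L$, let $\Pi_r(\alpha)$ be the partition in which $i$ and $j$ share a block when $\alpha_i(r)=\alpha_j(r)$.

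**Theorem 2.** *Fix $L\ge2$, $m\ge1$, and a distribution of $\xi$ with a finite absolute moment of some order larger than $2m+2$. Let $N\to\infty$ with $t/M\to\tau\in(0,\infty)$ and $\sigma\epsilon\sqrt M\to\Gamma\in(0,\infty)$. Then*

$$\frac{K_m(t)}{M^m}\longrightarrow\sum_{\alpha\in S_m^L}\ \prod_{r=1}^m w\big(\Pi_r(\alpha)\big). \tag{5}$$

*In particular, $K(t)/M\to\kappa$.*

The function $1-\kappa$ is Eq. (4.1) of Ref. [11] with $u=2\pi\tau$ and $\Lambda=\Gamma/2\pi$. If $S$ is the difference of independent Poisson variables with means $\lambda$ and $\mu$, then Eq. (3) reads

$$\kappa=1-\lambda^{-1}\,\mathbb E\big[S\,\mathbf 1_{S\ge2}\big]. \tag{6}$$

Hence ${\rm e}^{-\lambda}\le\kappa<1$, and $\kappa\to\min\{\tau,1\}$ as $\Gamma\to\infty$. For small $\lambda$ we get $\kappa=1-\lambda{\rm e}^{-\mu}+O(\lambda^2)$, which confirms the perturbative formula of Ref. [5].

The extrapolation (2) gives $\hat K/M\to1$ for all $\tau\ge1$, so it fails there for every $\Gamma$. At $\Gamma=\tau=1$, for example, $\kappa\approx0.69$. For $\tau<1$ the two limits differ already at order $\Gamma^2$.

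## IV. Expansion in the interaction

We expand in $\zeta$ up to an order that grows with $N$ and bound the rest by unitarity. This strategy comes from derivations of kinetic equations [13].

### A. Diagrams

Let $T_n(t)$ collect the terms of $[(\chi+\zeta)\mathcal U_0]^t$ with exactly $n$ factors $\zeta$, and let $X_n=\operatorname{tr}T_n(t)$. Then $X_0=\chi^t\operatorname{tr}\mathcal U_0^t$, and $X_n=0$ for $n>t$. For $1\le n\le t$, cyclicity of the trace gives

$$X_n=\chi^{t-n}\binom tn\,\mathbb E_s\operatorname{tr}\big(\zeta\,\mathcal U_0^{s_1}\cdots\zeta\,\mathcal U_0^{s_n}\big). \tag{7}$$

Here $\mathbb E_s$ is the uniform average over positive integers with $s_1+\dots+s_n=t$. The conjugate $\bar X_n$ has the same form with $\bar\zeta$ and $\mathcal U_0^{-1}$.

Consider a product of $m$ *forward replicas* $X_{n_r}$ and $m$ *backward replicas* $\bar X_{n_r}$. Write $\mathbf n=(n_1,\dots,n_{2m})$ and $n=\sum_rn_r$. We call each factor $\zeta$ or $\bar\zeta$ a *mark*, and the power of $\mathcal U_0$ following it an *arc*. A mark and its arc carry the same label $e$. A replica with $n_r=0$ has one arc of length $t$ and no mark.

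The permutation $\gamma$ sends each arc to the next one in its replica. We put $\varsigma_e=1$ on forward and $\varsigma_e=-1$ on backward replicas, and $a(B)=\sum_{e\in B}\varsigma_es_e$ for a set $B$ of arcs.

For partitions, $|P|$ is the number of blocks, $P\vee Q$ is the finest common coarsening, and $P\ge Q$ means that $P$ is coarser. In these expressions a permutation stands for its partition into cycles.

The moment–cumulant formula writes the average over $\zeta$ as a sum over partitions $\pi$ of the marks without singletons. Each term carries a product $c_\pi$ of joint cumulants and forces the basis index to be constant on the blocks of $\pi$. This constraint factorizes over the subsystems.

In one subsystem write $U=W\operatorname{diag}(z)W^\dagger$, with $W$ Haar distributed and independent of $z$. If arc $e$ has eigenvector index $i_e$, then mark $e$ with basis index $x_e$ gives the factor $\overline{W_{x_e,i_{\gamma^{-1}e}}}\,W_{x_e,i_e}$. The Weingarten formula [14] therefore yields

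$$\Big\langle\prod_{r\le m}X_{n_r}\prod_{r>m}\bar X_{n_r}\Big\rangle=\chi^{2mt-n}\prod_r\binom t{n_r}\sum_\pi c_\pi\,\mathbb E_s\Big[\sum_\rho\omega_\pi(\rho)\,G_\rho(s)\Big]^L, \tag{8}$$

$$\omega_\pi(\rho)=\sum_{\rho'}N^{|\pi\vee\rho'|}\operatorname{Wg}(\rho'^{-1}\rho),\qquad G_\rho(s)=\Big\langle\prod_{\ell}\operatorname{tr}U^{a(\ell)}\Big\rangle .$$

Here $\rho$ and $\rho'$ permute the marks and fix unmarked arcs. The product runs over the cycles $\ell$ of $\rho\gamma$, which we call *loops*.

### B. The three factors

Put

$$v=|\pi|,\qquad y_0=n-2v,\qquad h=v-|\pi\vee\rho|,\qquad y=y_0+2h .$$

A mark is *regular* if its block in $\pi\vee\rho$ has two elements. Since $k\le3(k-2)$ for $k\ge3$, at most $3y$ marks are irregular.

*Phases.* A second cumulant is at most $\beta$ in modulus. A cumulant of order $k\ge3$ is a signed sum of at most $k^k$ products of moments, each bounded by $\beta\zeta_*^{k-2}$. Hence

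$$|c_\pi|\le\hat c_\pi:=(\bar\lambda/t)^v\,(n^3\zeta_*)^{y_0}. \tag{9}$$

*Eigenvectors.* Assume $n^2\le N$. In the group algebra, $\operatorname{Wg}=\prod_{k\le n}(N+J_k)^{-1}$ with $J_k=\sum_{i<k}(i\,k)$ [15]. The coefficient of $N^{-n-j}$ is thus, up to sign, a sum of at most $(n^2/2)^j$ products of $j$ transpositions. Multiplying $\rho$ by one transposition changes $|\pi\vee\rho|$ by at most one. Therefore

$$|\omega_\pi(\rho)|\le N^{v-h-n}\sum_{j\ge0}\Big(\frac{n^2}{2N}\Big)^jN^{\min\{j,h\}}\le\hat\omega_\pi(\rho):=2N^{v-n}\Big(\frac{n^2}N\Big)^h . \tag{10}$$

For $h=0$ the same expansion gives $\omega_\pi(\rho)=N^{v-n}[1+O(n^2/N)]$.

*Eigenvalues.* The CUE eigenvalues form a determinantal process with kernel $\sum_{k=0}^{N-1}(z\bar z')^k$. As in Ref. [16], we group the loops by equal eigenvalue index and expand the determinant. This gives

$$G_\rho(s)=\sum_{Q\ge\rho\gamma}\ \sum_{\eta}\operatorname{sgn}(\eta)\prod_{B\in P}\mathbf 1_{a(B)=0}\,(N-o_B)_+ . \tag{11}$$

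Here $\eta$ permutes the blocks of $Q$, and $P=P(Q,\eta)$ merges the blocks in each cycle of $\eta$. The number $o_B$ is the maximum minus the minimum of the partial sums of $a$ along that cycle.

We call $P$ *balanced* if $a(B)=0$ for all its blocks. Each block then contains arcs of both signs. A term of Eq. (11) is at most $N^{|P|}$ in modulus. It vanishes unless $P$ is balanced and $|a(B)|<N$ for all $B\in Q$.

Collecting terms with the same $P$ gives $G_\rho=\sum_P\prod_{B\in P}\psi_B$, summed over balanced $P\ge\rho\gamma$, where

$$\psi_B=N\ \text{ if $B$ is one loop},\qquad |\psi_B|\le k^k\min\{N,mt\}\ \text{ if $B$ has $k\ge2$ loops}. \tag{12}$$

Indeed, $\psi_B$ is a sum over the at most $k^k$ cyclically ordered partitions of $k$ loops. For $k\ge2$ their signs add up to zero. Moreover $(N-o_B)_+=N-\min\{N,o_B\}$ and $o_B\le mt$.

### C. The remainder

The modulus of Eq. (8) is at most

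$$\mathcal B_t(\mathbf n)=\prod_r\binom t{n_r}\sum_\pi\hat c_\pi\,\mathbb E_s\Big[\sum_\rho\hat\omega_\pi(\rho)|G_\rho(s)|\Big]^L . \tag{13}$$

The same quantity controls the truncation. For $(2k+2)^2\le N$,

$$\Big\|X-\sum_{n\le k}X_n\Big\|_2\le2Mt^{3/2}\max_{k<t'\le t}\mathcal B_{t'}(k+1,k+1)^{1/2}, \tag{14}$$

and the left side vanishes if $k\ge t$.

To prove this, stop the expansion at the $(k+1)$th factor $\zeta$:

$$\mathcal U^t-\sum_{n\le k}T_n(t)=\sum_{t'=k+1}^t\mathcal U^{t-t'}\zeta A_{t'},\qquad A_{t'}=\mathcal U_0T_k(t'-1).$$

By unitarity, each trace on the right is at most $2(M\operatorname{tr}A_{t'}A_{t'}^\dagger)^{1/2}$ in modulus. Up to a power of $\chi$, $A_{t'}$ is the sum of the $\binom{t'-1}k\le\binom{t'}{k+1}$ products $\mathcal U_0^{s_0}\zeta\cdots\zeta\,\mathcal U_0^{s_k}$ with positive $s_i$ of sum $t'$.

Place an extra mark at the start of $A_{t'}$ and another at the start of $A_{t'}^\dagger$. The diagrams of $\langle\operatorname{tr}A_{t'}A_{t'}^\dagger\rangle$ are then those of $\mathcal B_{t'}(k+1,k+1)$ in which the extra marks form a block of $\pi$ and are exchanged by every $\rho$. In Eq. (13) this pair carries a factor of at least $1/(Mt)$. Hence $\langle\operatorname{tr}A_{t'}A_{t'}^\dagger\rangle\le Mt\,\mathcal B_{t'}(k+1,k+1)$, which gives Eq. (14).

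## V. Spectral form factor before the Heisenberg time

Let $m=1$ and $1\le n_1,n_2\le t$. A *triple* $(\pi,\rho,P)$ has $P\ge\rho\gamma$, with arcs of both signs in every block of $P$. Its *defect* is $d=y+y'$, where $y'=n-2|P|\ge0$. Appendix A proves the following.

**Lemma 1.** *There are at most $n^{C(d+1)}$ triples of defect $d$. In each, the blocks of $P$ with more than one loop contain at most $C(d+1)$ arcs in total. Defect zero requires $n_1=n_2$. In that case exactly $n_1$ triples of defect zero, the ladders, have one loop in each block. Their partitions $\pi$ are distinct and pair forward with backward marks. For $n_1\ge3$ there is no other triple of defect zero.*

For functions of $(\pi,s)$ define a seminorm by

$$\|F\|^L=\binom t{n_1}\binom t{n_2}\sum_\pi\hat c_\pi\,\mathbb E_s|F|^L .$$

By Eqs. (10) and (12) and Lemma 1, one triple contributes to the bracket in Eq. (13) a function $F\le n^{C(d+1)}N^{-d/2}$, supported where $P$ is balanced.

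Once the forward lengths are chosen, balance fixes one backward length in each block. So at most $\binom{t-1}{n_1-1}t^{n_2-|P|}$ values of $s$ contribute. We take the geometric mean of this bound and the one with $n_1,n_2$ exchanged. We also use $\hat c_\pi\le(\bar\lambda/t)^{n/2}(2n^3\sqrt t)^{y}$. This gives

$$\|F\|^L\le n^{C(d+1)}\,t\sqrt{b_{n_1}b_{n_2}}\,\Big(\frac tM\Big)^{d/2},\qquad b_j=\binom tj\Big(\frac{\bar\lambda}t\Big)^j\le\frac{\bar\lambda^j}{j!}. \tag{15}$$

Now sum over triples with the triangle inequality. There is $c_0(L)>0$ such that the sum over $d$ converges geometrically when $R$ is large and $n\le R^{c_0}$. In that range

$$\mathcal B_t(n_1,n_2)\le n^C\,t\sqrt{b_{n_1}b_{n_2}} . \tag{16}$$

The triples with $d\ge1$, together with the corrections $O(n^2/N)$ to $\omega_\pi$, have total norm at most $n^CR^{-1/(2L)}(t\sqrt{b_{n_1}b_{n_2}})^{1/L}$.

For a ladder, $c_\pi=\beta^{n_1}$. Its leading contribution to the bracket in Eq. (8) is the indicator of balance, which has mean $1/\binom{t-1}{n_1-1}$. By Hölder's inequality, replacing a bracket $F$ by $F_0$ changes Eq. (8) by at most $\chi^{2t-n}L\|F-F_0\|(\|F\|+\|F_0\|)^{L-1}$. Thus

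$$\langle X_{n_1}\bar X_{n_2}\rangle=t\chi^{2t-n}\Big[\delta_{n_1n_2}\binom t{n_1}\beta^{n_1}+O\Big(n^CR^{-1/(2L)}\sqrt{b_{n_1}b_{n_2}}\Big)\Big]+E_{n_1n_2}. \tag{17}$$

The term $E_{n_1n_2}$ comes from the other triples of defect zero and occurs only for $n_1=n_2\le2$. These triples have a block with two loops, so Eq. (12) gives $|E_{n_1n_2}|\le C\bar\lambda^2\chi^{2t-n}\,t\min\{1,t/N\}$.

To compare this with $\hat K$, note that $\hat K\ge t$ and

$$\chi^{2t-n}\min\{t,N\}^L\le2^n(2\bar\lambda)^L\hat K . \tag{18}$$

For $\beta\le1/2$ this follows from $\chi^{-1}\le2$, and otherwise from $t\le2\bar\lambda$. Since $t\min\{1,t/N\}\le\min\{t,N\}^L/R$, we obtain $|E_{n_1n_2}|\le C\bar\lambda^{L+2}\hat K/R$.

It remains to treat $X_0$. We have $\langle|X_0|^2\rangle=\chi^{2t}\min\{t,N\}^L$ and $\langle X_0\bar X_1\rangle=0$. In $\langle X_0\bar X_n\rangle$ with $n\ge2$, the single forward arc is a loop. So $P$ has one block, with at least two loops. Equations (9), (10), (12) and (18), with $v\le n/2$, give

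$$|\langle X_0\bar X_n\rangle|\le(2\bar\lambda)^L\,(n^C\bar\lambda/R)^{n/2}\,\hat K .$$

Choose $k=\lceil R^{2c}\rceil$ with $c$ small. Both cases of Theorem 1 have $\bar\lambda\le R^c$, because $\beta\le\sigma^2\epsilon^2$. The ladders of orders $1,\dots,k$ sum to $t(1-\chi^{2t})+O(t\bar\lambda^k/k!)$. The errors in Eq. (17) are summed using

$$\Big(\sum_{j=1}^{\min\{k,t\}}\chi^{t-j}\sqrt{b_j}\Big)^2\le k\,(\chi^2+\bar\lambda/t)^t\le{\rm e}\,k .$$

For $c$ small enough we conclude that

$$\Big\|\sum_{n\le k}X_n\Big\|_2^2=\hat K\,[1+O(R^{-c})]. \tag{19}$$

Equation (16) holds at all times $t'\le t$, so the remainder (14) is at most $N^C({\rm e}R^{-c})^{k/2}$. If $k\ge\ln N$, this is eventually below $1/N$. This proves Theorem 1(a), and also (b) when $k\ge\ln N$. The remaining case of (b) is completed in Sec. VII A.

## VI. Thouless time

Let $0<\sigma<\infty$ and $\epsilon^2=N^{-u}$, with fixed $0<u<L$. Theorem 1(a) then applies to all $t\le N^{u+\theta}$, for some $\theta>0$. Define

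$$t_{\rm Th}=\frac{u'\ln N}{\sigma^2\epsilon^2},\qquad u'=\min\{u(L-1),\,L-u\}. \tag{20}$$

We have $\hat K/t-1=\chi^{2t}(\min\{t,N\}^L/t-1)$. At $t\sim xt_{\rm Th}$ this equals $N^{(1-x)u'+o(1)}$. Hence $K/t\to\infty$ for fixed $0<x<1$, while for fixed $x>1$

$$K(t)=t\,[1+o(1)]\qquad\text{uniformly for }\ xt_{\rm Th}\le t\le N^{u+\theta}.$$

The ramp therefore sets in sharply at $t_{\rm Th}$. For $u>1$ the whole window lies beyond the Heisenberg time $N$ of the subsystems. The prefactor in Eq. (20) differs from that in Ref. [5] because we measure the relative, not the absolute, deviation from the ramp.

## VII. Universality on the Heisenberg scale

For $t$ of order $M$ the ladders no longer dominate. We show that the expansion still converges, identify its leading terms, and sum them.

### A. Convergence of the expansion

Assume $t\ge N^{3/2}$ and put $\bar n=n+2m$, which bounds the number of arcs. Insert Eq. (11) in Eq. (8) or (13) and expand the $L$th power. A term is labeled by $\pi$ and by $(\rho_j,Q_j,\eta_j)$ for $j=1,\dots,L$. Let $P_j=P(Q_j,\eta_j)$, and number the subsystems so that $p=|P_1|$ is the largest of the $|P_j|$.

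Let $V(P)$ be the space of real functions on the arcs that are constant on the blocks of $P$. Then $V(P)\cap V(Q)=V(P\vee Q)$. Let $V_0$ be this space for the partition into replicas, and let $\operatorname{rk}P=\dim(V(P)+V_0)-2m$.

If $P$ is balanced for some $s$, each group of replicas connected by $P$ has equally many forward and backward members. There are at most $m$ such groups, so

$$\operatorname{rk}P\ge|P|-m. \tag{21}$$

Equality holds exactly when $P$ connects the replicas in $m$ forward–backward pairs. Define

$$l=\dim\Big(V_0+\sum_jV(Q_j)\Big)-\dim\big(V_0+V(P_1)\big),\qquad g=l+\sum_j(p-|P_j|).$$

Suppose that $k$ linear forms in $s$ are independent modulo the replica sums. They take prescribed values with probability at most $(2\bar n/t)^k$. To see this, choose a minimal set of coordinates that determines the others. If it contains $k_r$ of the $n_r'$ arcs of replica $r$, then $k_r\le n'_r-1$ and $\sum_r(n_r'-1-k_r)=k$. The probability is at most $\prod_r\binom{t-1}{k_r}/\binom{t-1}{n_r'-1}$, which gives the bound.

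Apply this to $\operatorname{rk}P_1$ blocks of $P_1$, for which $a(B)=0$, and to $l$ further blocks of the $Q_j$, for which $a(B)$ has fewer than $2N$ allowed values. The product of the $L$ terms from Eq. (11) then has mean modulus at most

$$M^p\,(2\bar n/t)^{\operatorname{rk}P_1}\,\big(4\bar n/\sqrt N\big)^g . \tag{22}$$

Appendix B sums these bounds, with the following result.

**Lemma 2.** *Fix $m$ and $A,\delta>0$. If $N$ is large, $N^{3/2}\le t\le AM$, $\zeta_*\le N^{-\delta}$ and $2\le n\le A\ln N$, then $\mathcal B_t(\mathbf n)\le M^m(C\bar\lambda/n)^{n/2}$.*

Suppose that $t$ and $\zeta_*$ satisfy these conditions and that $\bar\lambda\le\sqrt{\ln N}$. With $k_*=\lceil\ln N\rceil$ we get, for every fixed $D$,

$$\|X_n\|_{2m}\le\sqrt M\Big(\frac{C\bar\lambda}n\Big)^{n/2}\quad(1\le n\le k_*),\qquad\Big\|X-\sum_{n\le k_*}X_n\Big\|_2=O(N^{-D}). \tag{23}$$

The second bound follows from Eq. (14). There we use Lemma 2 for $t'\ge N^{3/2}$, and Eq. (16) for $t'<N^{3/2}$, where $R\ge\sqrt N$.

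We can now finish Theorem 1(b). If $k<\ln N$, then $t=M/R\ge N^{3/2}$, $\bar\lambda\le\sqrt{\ln N}$ and $\zeta_*\le C|\epsilon|\le N^{-1/2}$. By Eq. (23), the orders above $k$ have total norm at most $\sqrt{Rt}\,2^{-k}+O(1/N)$. This is within the error of Eq. (19). ∎

We turn to Theorem 2. Center $\xi$, and let $p_*>2m+2$ be the order of the finite moment. Replace $\xi_I$ by zero whenever $|\epsilon\xi_I|>N^{-2\delta}$. This changes $\mathcal U$ with probability $O(M^{1-p_*/2}N^{2\delta p_*})$, which is $o(M^{-m})$ for small $\delta$. Since $|X|\le M$, it changes $K_m$ by $o(M^m)$.

After this truncation $\zeta_*\le N^{-\delta}$ for large $N$, and $\zeta_I/\epsilon\to{\rm i}\xi_I$ in $L^2$ by dominated convergence. Hence

$$M\beta\to\Gamma^2,\qquad M\langle\zeta_I^2\rangle\to-\Gamma^2,\qquad\chi^{2t}\to{\rm e}^{-\lambda}. \tag{24}$$

Equation (11) gives $\|X_0\|_{2m}\le C\sqrt M$ for every $m$. The remainder in Eq. (23) is therefore $O(M)$ in $L^{4m}$, and by interpolation it tends to zero in $L^{2m}$. The first bound in Eq. (23) is summable in $n$, uniformly in $N$. By Hölder's inequality and dominated convergence, we may compute $\lim K_m/M^m$ order by order.

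### B. Leading diagrams

Fix $\mathbf n$. By Eqs. (9), (10) and (22), one term contributes

$$O\big(\zeta_*^{y_0}\,N^{-g/2-\sum_jh_j}\,M^{p-\operatorname{rk}P_1}\big),$$

where $h_j$ belongs to $(\pi,\rho_j)$. It is $o(M^m)$ unless $\pi$ is a pairing, every $\rho_j$ preserves its pairs, $g=0$, and $\operatorname{rk}P_1=p-m$.

In such a term $V(Q_j)\subset V(P_1)+V_0$. When $P_1$ is balanced, each $a(B)$ with $B\in Q_j$ is therefore a multiple of $t$, with a coefficient that depends only on the diagram. Since $|a(B)|<N\ll t$, the coefficient is zero. Thus $Q_j$ is balanced, and Eq. (21) gives

$$|Q_j|-m\le\operatorname{rk}Q_j\le\operatorname{rk}P_1=|P_j|-m .$$

It follows that $Q_j=P_j$, that $\eta_j$ is the identity, and that $V(P_j)+V_0$ does not depend on $j$. The eigenvalue factor is exactly $M^p$. Each $P_j$ pairs forward replica $r$ with a backward replica $\alpha_j(r)$, which defines $\alpha\in S_m^L$.

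Suppose that $P_j$ has several blocks on the pair $r$, $r'=\alpha_j(r)$, and let $B$ be one of them. Then $\mathbf 1_B$ takes both values $0$ and $1$ on $r$ and on $r'$, and vanishes elsewhere. For any $i$, write $\mathbf 1_B=f+f_0$ with $f\in V(P_i)$ and $f_0\in V_0$. The function $f$ takes the same set of values on $r$ and on $\alpha_i(r)$, and it is nonconstant only on $r$ and $r'$. Hence $\alpha_i(r)=r'$ and $f_0(r)=f_0(r')$, so $B$ is a union of blocks of $P_i$. By symmetry, $P_i$ and $P_j$ agree on this pair.

Call $r$ *locked* if all $\alpha_j(r)$ coincide. The leading terms are thus as follows:

- On a locked pair, all subsystems carry the same, arbitrary, balanced partition.
- If $r$ is not locked, $r$ and $\alpha_j(r)$ form a single block of $P_j$ for each $j$.

### C. Summation

We now undo Eq. (7) and sum over the positions of the marks among the $t$ steps of each replica. A partition $P_j$ becomes a coloring of the $2mt$ steps, up to renaming the colors. Each change of color must occur at a mark. We call such marks *jumps*, and the others *silent*. By Sec. VII B, the jumps are the same in all subsystems.

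Consider a pair of $\pi$ whose marks have incoming and outgoing colors $(i_j,i_j')$ and $(k_j,k_j')$ in subsystem $j$. Each $\rho_j$ either fixes or exchanges the two marks. By Eqs. (10) and (24), the pair has the asymptotic weight

$$-\varsigma\varsigma'\,\frac{\Gamma^2}{M^2}\prod_{j=1}^L\big(\delta_{i_ji_j'}\delta_{k_jk_j'}+\delta_{i_jk_j'}\delta_{i_j'k_j}\big), \tag{25}$$

where $\varsigma,\varsigma'$ are the signs of the marks. A jump can therefore be paired only with a reversed jump, which lies in the same locked pair of replicas.

The configurations with $2k$ jumps on one locked pair contribute a factor $\Gamma^{2k}\Phi_k$ to $K_m/M^m$, where

$$\Phi_k=M^{-1-2k}\sum_PM^{|P|}\sum_{\text{pairings}}\ \prod_{\text{pairs}}(-\varsigma\varsigma'). \tag{26}$$

Here $P$ runs over the balanced partitions of the $2t$ steps with $2k$ jumps, and the pairings match each jump with a reversed one. There are $O(t^{2k-|P|+1})$ such partitions with a given number of blocks. So the sum of absolute values in Eq. (26) stays bounded. Appendix C shows that

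$$\sum_{k\ge0}\Gamma^{2k}\lim_{N\to\infty}\Phi_k={\rm e}^{\lambda}\kappa, \tag{27}$$

as an identity between entire functions of $\Gamma^2$.

Next fix the colorings and sum over the silent marks. For two silent marks, the product in Eq. (25) counts the subsets $J\subset\{1,\dots,L\}$ in all of whose subsystems the marks have equal colors. The sum over the positions of one silent pair is thus

$$-\frac{\Gamma^2}{2M^2}\sum_J\sum_Ba(B)^2+O(1/M),$$

where $B$ runs over the blocks of the common refinement of the $P_j$ with $j\in J$.

Such a block has $a(B)=0$ unless it is a single replica, in which case $a(B)=\pm t$. Forward replica $r$ is a block exactly when $J$ meets at least two blocks of $\Pi_r(\alpha)$. Equally many backward replicas are blocks, because the $a(B)$ add up to zero. The sum therefore tends to $-\mu\sum_r\nu(\Pi_r)$.

For $u$ silent pairs we obtain the $u$th power of this number divided by $u!$, since coinciding positions contribute $O(1/M)$. Summing over $u$ gives $\prod_r{\rm e}^{-\mu\nu(\Pi_r)}$, independently of the jumps.

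Finally, the prefactor $\chi^{2mt-n}$ gives ${\rm e}^{-\lambda}$ for each $r$. A locked $r$ has $\nu=0$ and, by Eq. (27), total weight $\kappa$. Every other $r$ has weight ${\rm e}^{-\lambda-\mu\nu(\Pi_r)}$. This is Eq. (5), and Theorem 2 is proved. ∎

## VIII. Fluctuations of the spectral form factor

The limit of the form factor does not depend on $L$, but its fluctuations do. For $m=2$, Eq. (5) gives

$$\frac{K_2}{M^2}\to2\kappa^2+{\rm e}^{-2\lambda}\sum_{k=1}^{L-1}\binom Lk{\rm e}^{-2\mu(2^k-1)(2^{L-k}-1)} . \tag{28}$$

The first term alone would correspond to an exponential distribution. A dependence of the moments on $L$ was seen numerically in Ref. [5].

All moments can be described by one random variable. Define $p_\Pi$ by $\sum_{\Pi'\le\Pi}p_{\Pi'}=w(\Pi)$. Let $Z_B$ be independent standard complex Gaussians, indexed by the nonempty subsets $B$ of $\{1,\dots,L\}$.

**Corollary.** *The $p_\Pi$ are nonnegative, and the limit (5) equals $\langle|Y|^{2m}\rangle$ for*

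$$Y=\sum_\Pi\sqrt{p_\Pi}\prod_{B\in\Pi}Z_B . \tag{29}$$

*For $L=2$, in the scaling limit of Theorem 2 and with a finite absolute moment of $\xi$ of some order larger than $2$, we have convergence in distribution:*

$$\frac{\operatorname{tr}\mathcal U^t}{N}\longrightarrow{\rm e}^{-(\lambda+\mu)/2}Z_1Z_2+\sqrt{\kappa-{\rm e}^{-\lambda-\mu}}\;Z_{12}.$$

*Proof.* Form a random hypergraph on $\{1,\dots,L\}$ by including each subset of at least two elements independently with probability $1-{\rm e}^{-\mu}$. Its components refine $\Pi$ with probability ${\rm e}^{-\mu\nu(\Pi)}$. So $p_\Pi$ is ${\rm e}^{-\lambda}$ times the probability that the components are exactly $\Pi$, plus $\kappa-{\rm e}^{-\lambda}\ge0$ if $\Pi$ has one block. Since $\nu(\Pi)=2^L-1-\sum_B(2^{|B|}-1)$, every other $p_\Pi$ is a fixed constant times a product over the blocks.

A term in the Wick expansion of $\langle Y^m\bar Y^m\rangle$ chooses a partition for each factor and matches equal blocks. This amounts to choosing $\alpha\in S_m^L$ and partitions $\Pi_r'\le\Pi_r(\alpha)$ for the factors $Y$. The factors $\bar Y$ carry the same collection of blocks, so the weight is $\prod_rp_{\Pi'_r}$. Summing over the $\Pi_r'$ gives Eq. (5).

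For $L=2$ the limiting moments are at most $(m!)^2$. By Carleman's criterion on the half line, they determine the law of $|Y|^2$. Both $X$ and $Y$ have rotation invariant laws, so the truncated model of Sec. VII A converges in distribution. For $p_*>2$ the truncation changes $\mathcal U$ with probability $o(1)$. ∎

## IX. Conclusions

For fixed $L$ and phases with enough finite moments, we have determined the form factor of the RMTE and all its moments at fixed $\tau$ and $\Gamma$. The form factor is that of the critical Rosenzweig–Porter model, and the subsystems remain visible in the higher moments. The convex combination of Ref. [5] is asymptotically exact in the range of Theorem 1, but not on the Heisenberg scale.

Several regimes remain open. At fixed coupling our estimates reach only times up to a small power of $N$. We have not let $L$ grow, and for $L\ge3$ we have proved convergence of moments, not of distributions. Local interactions and systems with time-reversal symmetry would need their own analysis.

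## Appendix A: Counting diagrams close to a ladder

We prove Lemma 1. Call an arc *regular* if its block in $P$ has two elements. At most $3y'$ arcs are irregular. Call $e$ *good* if it is regular both as a mark and as an arc, and *bad* otherwise. At most $3d$ labels are bad.

We have $|P|\le\min\{n_1,n_2\}$, so $d=0$ forces $n_1=n_2$. If the minimum is at most $2$, then $n\le d+4$ and the first two claims are trivial. Assume now that $n_1,n_2\ge3$.

Let $\{e,f\}$ be a block of $P$. Either it is one loop, or $\rho\gamma$ fixes $e$ and $f$. In the second case $\gamma e$ is bad. Indeed, if the mark $\gamma e$ is regular, then $\rho(\gamma e)=e$ implies $\rho e=\gamma e$. The distinct arcs $\gamma^{-1}e$ and $\gamma e$ then lie on one loop and have the same sign, so the arc $\gamma e$ is irregular. Hence the blocks with several loops contain at most $6d$ arcs.

Suppose that $e$ and $\gamma e$ are both good, and let $\{e,f\}\in P$. By the previous paragraph $\rho\gamma e=f$. Regularity then gives

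$$\{\gamma e,f\}\in\pi,\qquad\rho f=\gamma e,\qquad\{\gamma e,\gamma^{-1}f\}\in P. \tag{A1}$$

Encode a triple by recording, at each $e$, the label $\rho e$ and the next element of its block in $\pi$ and in $P$, in a fixed cyclic order. By Eq. (A1), the record at $e$ determines the record at $\gamma e$ when both are good. It therefore suffices to give the bad set and the records at the bad labels, at their successors, and at one label of each replica. This leaves at most $(n+1)^{3d}n^{3(6d+2)}$ choices.

If $d=0$ and $n_1\ge3$, there are no bad labels, so every block is one loop. Whenever $d=0$ and every block is one loop, Eq. (A1) holds at all labels, also for $n_1\le2$. The triple is then fixed by the partner $f$ of one forward arc $e$:

$$P=\{\{\gamma^ke,\gamma^{-k}f\}\}_k,\qquad\pi=\{\{\gamma^{k+1}e,\gamma^{-k}f\}\}_k,$$

with $\rho$ exchanging the marks of each pair. All $n_1$ choices of $f$ give triples, and their $\pi$ are distinct. ∎

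## Appendix B: Bound on high orders

We prove Lemma 2. Requiring $|P_1|$ to be maximal costs a factor $L$. We have $p\le n/2+m$ and $t\le AM$. By Eq. (21), the bound (22) is thus at most

$$C^nM^m(M/t)^{n/2}\,\bar n^{\,p}\,\big(4\bar n/\sqrt N\big)^g. \tag{B1}$$

*Sum over $Q_j$ and $\eta_j$.* Fix $P_1$ and $g$, and put $g'=g+2m$. Then $\dim(V(P_1)+V(Q_j))\le p+g'$. Together with $|Q_j|\ge|P_j|\ge p-g$, this gives

$$|Q_j|\le p+g',\qquad|P_1\vee Q_j|\ge|Q_j|-g'\ge p-2g' .$$

We can therefore build $(Q_j,\eta_j)$ in three steps:

1. Obtain $P_1\vee Q_j$ from $P_1$ by at most $2g'$ mergers, in at most $\bar n^{4g'}$ ways.
2. Obtain $Q_j$ by splitting each block into at most $g'+1$ parts, in at most $(g'+1)^{\bar n}$ ways.
3. Write $\eta_j$ as a product of $|Q_j|-|P_j|\le2g'$ transpositions, in at most $\bar n^{4g'}$ ways.

Since $\bar n\le C\ln N$,

$$\sum_{g\ge0}\Big(\frac{4\bar n}{\sqrt N}\Big)^g\big[\bar n^{8g'}(g'+1)^{\bar n}\big]^L\le\bar n^{16mL}\sum_{g\ge0}\big[{\rm e}^{-g/C}(g+2m+1)^L\big]^{\bar n}\le C^n .$$

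*Sum over $\rho_j$ for $j\ge2$.* We drop the constraint $Q_j\ge\rho_j\gamma$. Given $\pi$ and $h$, there are at most $2^vn^{Cy}$ permutations $\rho$, as one sees by specifying the irregular marks and their images. Hence $\sum_\rho\hat\omega_\pi(\rho)\le C^nn^{Cy_0}N^{v-n}$.

*Sum over $P_1$.* We use $\bar n^{\,p}\le{\rm e}^{\bar n}\,\bar n(\bar n-1)\cdots(\bar n-p+1)$. Summed over $P_1\ge\rho_1\gamma$, these falling factorials count the colorings of the loops with $\bar n$ colors. So $\sum_{P_1}\bar n^{|P_1|}\le{\rm e}^{\bar n}\bar n^{|\rho_1\gamma|}$.

*Powers of $t$ and $M$.* We have $\prod_r\binom t{n_r}\le(2mt)^n/n!$ and

$$t^n(\bar\lambda/t)^vM^{v-n}(M/t)^{n/2}=\bar\lambda^v(t/M)^{n/2-v}\le C^n\bar\lambda^{n/2}.$$

With $\delta'=\min\{\delta,1/2\}$, the steps so far give

$$\mathcal B_t(\mathbf n)\le M^m\,\frac{C^n\bar\lambda^{n/2}}{n!}\sum_{\pi,\rho}\big(n^CN^{-\delta'}\big)^y\,\bar n^{|\rho\gamma|}. \tag{B2}$$

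*Sum over $\pi$ and $\rho$.* Let $\rho_0$ agree with $\rho$ on the regular marks and fix the others. It is a product of $k$ disjoint transpositions for some $k\le n/2$, and $|\rho\gamma|\le|\rho_0\gamma|+3y$. Given $\rho_0$ and $y$, there are at most $n^{Cy}$ choices for the irregular part of $(\pi,\rho)$, and at most $n^{n/2-k}$ pairings of the remaining marks. The sum over $y$ converges geometrically.

Fix the support of $\rho_0$, for which there are at most $2^n$ choices, and let it contain $k_r$ marks of replica $r$. Let $H$ be an $\bar n\times\bar n$ GUE matrix with $\langle H_{ab}H_{cd}\rangle=\delta_{ad}\delta_{bc}$. Wick's theorem gives

$$\sum_{\rho_0}\bar n^{|\rho_0\gamma|}=\Big\langle\prod_r\operatorname{tr}H^{k_r}\Big\rangle\le\bar n^{2m}\big\langle\|H\|_{\rm op}^{2k}\big\rangle\le C^nn^k .$$

The last step is the standard Gaussian bound $\langle\|H\|_{\rm op}^{2k}\rangle\le[C(\bar n+k)]^k$. The sum in Eq. (B2) is thus at most $C^nn^{n/2}$. Since $n!\ge(n/{\rm e})^n$, the lemma follows. ∎

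## Appendix C: Calculation of the scaling function

We prove Eq. (27) by finding the same coefficients $\Phi_k$ in a solvable model: Brownian motion on ${\rm U}(M)$ started from independent uniform phases [9, 12]. The contour method is that of Brézin and Hikami [17] and of Kunz and Shapiro [11], transferred to the circle.

Let $H$ be an $M\times M$ GUE matrix, normalized as above. The Laplacian on ${\rm U}(M)$ is $\Delta F(U)=\partial_x^2\langle F({\rm e}^{{\rm i}xH}U)\rangle|_{x=0}$. Take $F(U)=|\operatorname{tr}U^t|^2$ and $Z=\operatorname{diag}(z_1,\dots,z_M)$ with independent uniform phases. Define the entire function

$$\mathcal K(\vartheta)=\big\langle({\rm e}^{\vartheta\Delta/2}F)(Z)\big\rangle .$$

### 1. Taylor coefficients

$F$ is linear in $U^{\otimes t}\otimes\bar U^{\otimes t}$. On this representation $\Delta/2$ acts as $-tM+\Omega$. Here $\Omega$ is the sum, over pairs of distinct time steps, of $-\varsigma\varsigma'$ times the Wick contraction of two matrices $H$ inserted at these steps. Thus ${\rm e}^{\vartheta tM}\mathcal K(\vartheta)$ is generated by $\sum_k\vartheta^k\Omega^k/k!$.

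Set $\vartheta=\Gamma^2/M^2$ and let $t/M\to\tau$. The average over $Z$ selects balanced partitions $P$ of the steps, with weight $M(M-1)\cdots(M-|P|+1)$.

Consider the terms of $\Omega^k$ that involve $n$ distinct steps. Each factor creates at most one freely summed index, and a factor that involves a new step creates none. So there are at most $k-n/2$ such indices. These terms therefore contribute $O(M^{-2k}t^nM^{k-n/2}M)$, which is $o(M)$ if $n<2k$.

For $n=2k$ we obtain pairings of marks with weight $-\varsigma\varsigma'\vartheta\,\delta_{ik'}\delta_{i'k}$, in the color notation of Eq. (25). Silent pairs drop out as in Sec. VII C, because $\sum_{B\in P}a(B)^2=0$. Hence the coefficient of $\Gamma^{2k}$ in $M^{-1}{\rm e}^{\vartheta tM}\mathcal K(\vartheta)$ is $\Phi_k+o(1)$.

### 2. Closed form

Let $\vartheta>0$, $q={\rm e}^{-\vartheta t}$ and $\hat q=(1-q)^2/q$. Let $\mathcal V(z)$ be the Vandermonde determinant. By Weyl's character formula and the Casimir eigenvalues, ${\rm e}^{\vartheta\Delta/2}$ multiplies each monomial $\prod_bz_b^{k_b}$ of $\mathcal VF$ by $\exp\{-\frac\vartheta2\sum_b[k_b^2-(b-1)^2]\}$. Since $F=M+\sum_{a\ne b}(z_a/z_b)^t$, this gives

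$${\rm e}^{\vartheta\Delta/2}F=M+q^t\sum_{a\ne b}\Big(\frac{z_a}{z_b}\Big)^t\,\frac{\mathcal V(\dots,qz_a,\dots,q^{-1}z_b,\dots)}{\mathcal V(z)} .$$

By the residue theorem, the sum over $a\ne b$ equals

$$-\frac1{\hat q}\oint\!\!\oint\frac{{\rm d}u\,{\rm d}v}{(2\pi{\rm i})^2uv}\,x^tk(x)\prod_{c=1}^M\frac{qu-z_c}{u-z_c}\,\frac{q^{-1}v-z_c}{v-z_c},\qquad k(x)=\frac{(q^2x-1)(x-1)}{(qx-1)^2},$$

where $x=u/v$. Both contours bound an annulus around the unit circle, thin enough that $qu\ne v$ in it. The residues with $a=b$ vanish because $k(1)=0$.

Averaging over $Z$ turns the product into $\phi^M$, where

$$\phi=\begin{cases}1&\text{if $u$ and $v$ are on the same side of the unit circle},\\ q^{-1}+\hat q\,x/(1-x)&\text{if }|u|<1<|v|,\\ q+\hat q/(x-1)&\text{if }|v|<1<|u|.\end{cases}$$

We may replace $\phi^M$ by $\phi^M-1$, since the rest of the integrand is holomorphic in the annulus. The first case then vanishes. So does the second, because its integrand is holomorphic for $|x|<1$. The third has negative orientation and leaves

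$$\mathcal K=M+\frac{q^t}{\hat q}\operatorname*{Res}_{x=1}\;x^{t-1}k(x)\Big(q+\frac{\hat q}{x-1}\Big)^M .$$

Substituting $x=1+(q^{-1}-1)z$, we obtain

$$\mathcal K=M-\frac1{1-q}\oint_{|z|=1/2}\frac{{\rm d}z}{2\pi{\rm i}}\,\big[q+(1-q)z\big]^{t-1}\Big[q+\frac{1-q}z\Big]^M\,\frac{z(1+q-qz)}{(1-z)^2}. \tag{C1}$$

This identity extends analytically to complex $\vartheta$ with $q\ne1$.

For $\vartheta=\Gamma^2/M^2$ we have $M(1-q)\to\lambda$ and $t(1-q)\to\mu$. Uniformly for $\Gamma^2$ on circles around the origin,

$$\frac{\mathcal K}M\to1-\frac{{\rm e}^{-\lambda-\mu}}\lambda\oint_{|z|=1/2}\frac{{\rm d}z}{2\pi{\rm i}}\,{\rm e}^{\mu z+\lambda/z}\sum_{j\ge2}jz^{j-1}=\kappa .$$

By Cauchy's formula, the Taylor coefficients of $M^{-1}{\rm e}^{\vartheta tM}\mathcal K$ converge to those of the entire function ${\rm e}^\lambda\kappa$. This proves Eq. (27). ∎
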